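# Limits of oracle efficiency for the link function when the single-index model is misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a correctly specified single-index model, Gu and Yang (2015) showed that a kernel estimator of the link based on a $\sqrt n$-consistent index is uniformly within $O_p(n^{-1/2})$ of its oracle version. We determine how much of this survives misspecification, for bounded predictors of fixed dimension and a link with Lipschitz derivative. For the least squares index and an undersmoothing bandwidth $h$, the distance to the oracle is $O_p\{(nh)^{-1/2}\}$ without any smoothness of the regression function. No estimator improves this order uniformly, and the pointwise minimax error can exceed the oracle's by an arbitrarily large factor. Yet the plug-in simultaneous confidence band inherits the oracle's Gumbel limit. In contrast, suppose the index is a continuously differentiable functional of the regression function that is correct on linear models. Then no estimator of the link is uniformly faster than $n^{-1/(3-\alpha)}$ over $\alpha$-Hölder regression functions, $0\le\alpha<1/2$, so the oracle rate itself is lost. The lower bounds hold with Gaussian noise and a known spherical design. In that setting we also construct a $\sqrt n$-consistent estimator of the least squares index under quadratic growth of the risk.

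**MSC subject classifications:** Primary 62G08; secondary 62G15, 62C20.

**Keywords and phrases:** Confidence band, link function, lower bound, misspecification, oracle efficiency, single-index.

## 1. Introduction

A single-index model summarizes the regression of $Y$ on $X\in\mathbb R^d$ by one direction and one curve. The summary makes sense whether or not the regression function $m(x)=E(Y\mid X=x)$ has single-index form, since for any unit vector $\theta_0$ one can write

$$Y=g(U)+\varepsilon,\qquad U=X^T\theta_0,\qquad E(\varepsilon\mid U)=0. \tag{1.1}$$

The model is correctly specified if, in addition, $E(\varepsilon\mid X)=0$.

An oracle who knows $\theta_0$ estimates $g$ by smoothing $Y$ against $U$, obtaining $\tilde g$. The statistician substitutes an estimator $\hat\theta$ and obtains $\hat g$. Under correct specification, Gu and Yang [5] proved that $\hat g-\tilde g=O_p(n^{-1/2})$ uniformly, for every $\sqrt n$-consistent $\hat\theta$. They deduced a simultaneous confidence band (SCB) for $g$. See [13] for a related band and [2] for longitudinal data.

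The oracle needs only (1.1). Moreover, the index estimator used in [5] is that of Wang and Yang [21], which was designed to tolerate misspecification. It is therefore natural to ask whether oracle efficiency requires $E(\varepsilon\mid X)=0$. Without this restriction, different estimators of the index have different targets. Semiparametric least squares targets the best predicting direction, see [7, 9, 10, 21]. Ordinary least squares [14] and average derivatives [16] target normalized moments. We show that the answer depends on this choice.

For the best predicting direction, the exact order of the distance to the oracle is $(nh)^{-1/2}$, as large as the oracle's standard error. Pointwise estimation of $g$ carries an unavoidable price, while the SCB carries none. The reason is that optimality of $\theta_0$ forces the effect of estimating it to be square integrable along the index. The effect can then matter in only a few kernel windows, too few to change the maximal deviation.

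For directions defined by differentiable functionals there is no such protection. Over continuous regression functions, every estimator of $g$ has worst-case error at least of order $n^{-1/3}$, whereas the oracle's uniform rate is $(\log n/n)^{2/5}$, see [19].

The closest earlier work is that of Mammen, Rothe and Schienle [15], who expand local linear estimators with generated covariates under (1.1); see also [6]. Our Proposition 1 is a parametric-index version of their expansion. Their Assumption 4 requires, in our notation, that $E(\varepsilon\mid X^T\theta=u)$ be twice differentiable in $u$ and uniformly Lipschitz in $\theta$. Similarly, [21] assumes $m\in C^4$. We show that such conditions cannot be dropped for differentiable functionals, and that least squares supplies a sufficient substitute automatically. The minimax results in [4, 12] concern correctly specified models, where an unknown direction costs at most a logarithm; see [18] for multi-index lower bounds.

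Section 2 states the results, and Section 3 gives the two propositions behind them. Section 4 constructs the index estimator. Section 5 presents a simple model in which the plug-in band has coverage tending to zero. The Appendix contains the proofs.

## 2. Main results

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$ in (1.1), with $d\ge2$ fixed. For unit vectors $\theta$, put

$$g_\theta(u)=E(Y\mid X^T\theta=u),\qquad R(\theta)=E\{Y-g_\theta(X^T\theta)\}^2 .$$

Let $\hat g_\theta$ be the local linear estimator computed from $(X_i^T\theta,Y_i)$ with kernel $K$ and bandwidth $h=h_n$. Thus $\tilde g=\hat g_{\theta_0}$ and $\hat g=\hat g_{\hat\theta}$. Fix a compact interval $I\subset(-1,1)$ and write $\|\cdot\|_I$ for the supremum over $I$. Fix $L\ge2$, and let $\mathcal G$ consist of the functions on $[-1,1]$ with $|g|\le L$, $|g'|\le L$ and $L$-Lipschitz derivative.

In the following assumptions the law of $(X,Y)$ may depend on $n$, but the constants may not.

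**(B1)** $\hat\theta$ is a unit vector and $\hat\theta-\theta_0=O_p(n^{-1/2})$.

**(B2)** $|X|\le1$, and on a fixed neighborhood of $I$ the index $U$ has a density lying between two positive constants.

**(B3)** $g$ has a version in $\mathcal G$.

**(B4)** $E(|\varepsilon|^{2+\eta}\mid U)\le C$ for some $\eta>0$.

**(B5)** $K\in C^2(\mathbb R)$ is a symmetric density supported on $[-1,1]$, with $K(0)>0$.

**(B6)** $nh^4\to\infty$ and $nh^5\log n\to0$.

The bandwidth range is that of [5]. Nothing is assumed about the smoothness of $m$ or of the law of $X$. We call $\theta_0$ a *least squares index* if it minimizes $R$ over the unit sphere.

**Theorem 1.** *Assume (B1)–(B6), and let $\theta_0$ be a least squares index.*

*(i) $\|\hat g-\tilde g\|_I=O_p\{(nh)^{-1/2}\}$. If the law and $\theta_0$ do not depend on $n$, then $O_p$ can be replaced by $o_p$.*

*(ii) Let $w>0$ be a possibly random weight function with $\|w\|_I=O_p(1)$, and put*

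$$\hat M=\sqrt{nh}\,\|w(\hat g-g)\|_I,\qquad \tilde M=\sqrt{nh}\,\|w(\tilde g-g)\|_I .$$

*If $\sqrt{\log n}/\tilde M=O_p(1)$, then $\hat M-\tilde M=o_p\{(\log n)^{-1/2}\}$.*

Part (ii) and Slutsky's theorem give the following.

**Corollary 1.** *In the setting of Theorem 1, suppose that $P\{a_n(\tilde M-d_n)\le z\}\to\exp(-2e^{-z})$ for all $z$, where $a_n,d_n\asymp\sqrt{\log n}$. Then the band*

$$\hat g(t)\pm\frac{d_n+z/a_n}{w(t)\sqrt{nh}},\qquad t\in I,$$

*covers $g$ with probability tending to $\exp(-2e^{-z})$.*

When $1/w$ is the oracle's asymptotic standard deviation, this is the local linear band of [5]. The hypothesis on $\tilde M$ then involves only the law of $(U,Y)$. It is the classical maximal deviation theorem (see, for instance, [8]), and misspecification plays no part in it.

The lower bounds already hold in a simple submodel. Fix a law $Q$ with a radial density $f\in C^\infty(\mathbb R^d)$ that is supported on the unit ball $\Omega$, positive in its interior, and equal to a constant $f_0$ on $\{|x|\le1/2\}$. Under $P_m$,

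$$X\sim Q,\qquad Y=m(X)+\xi,\qquad \xi\sim N(0,1)\text{ independent of }X. \tag{2.1}$$

Here and below, $X_1,X_2$ without a sample index denote coordinates of $X$. Put $\lambda=EX_1^2\le1/2$, $I=[-1/2,1/2]$ and $\Theta=\{\theta:|\theta|=1,\ \theta_1\ge3/4\}$. For $0<\kappa\le\lambda/8$, let $\mathcal L(\kappa)$ be the set of measurable $m$ with $|m|\le L$ for which some $\theta_0\in\Theta$ has $g_{\theta_0}\in\mathcal G$ and

$$R(\theta)-R(\theta_0)\ge\kappa\{1-(\theta^T\theta_0)^2\}\quad\text{for all unit }\theta. \tag{2.2}$$

Assumptions (B2)–(B4) hold uniformly on this class, and (B1) can be met as well.

**Theorem 2.** *There are an estimator $\hat\theta$ and a constant $C$, depending on $Q,L,\kappa$, such that for all $n\ge1$ and $M>0$,*

$$\sup_{m\in\mathcal L(\kappa)}P_m\big(\sqrt n\,|\hat\theta-\theta_0|>M\big)\le C/M .$$

Thus Theorem 1 applies uniformly over $\mathcal L(\kappa)$. The next theorem shows that both statements in its part (i) are best possible. Here $T_n$ denotes an arbitrary real function of the sample.

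**Theorem 3.** *Assume (B5) and (B6). There is $c>0$, depending only on $Q$ and $K$, such that the following hold for each fixed $\kappa\in(0,\lambda/8]$.*

*(i)* $\displaystyle\liminf_{n\to\infty}\ \inf_{T_n}\sup_{m\in\mathcal L(\kappa)}P_m\{|T_n-\tilde g(0)|\ge c(nh)^{-1/2}\}\ge1/4.$

*(ii) For every sequence $T_n$ and all positive $\gamma_n\to0$, there is one $m\in\mathcal L(\kappa)$ with*

$$\limsup_{n\to\infty}P_m\{|T_n-\tilde g(0)|\ge\gamma_n(nh)^{-1/2}\}\ge1/2 .$$

*(iii)* $\displaystyle\liminf_{n\to\infty}\ \inf_{T_n}\sup_{m\in\mathcal L(\kappa)}P_m\{|T_n-g(0)|\ge c\,\kappa^{-4/5}n^{-2/5}\}\ge1/4.$

**Remark 1.** With $\gamma_n=h^{1/4}$, part (ii) shows that the $O_p(n^{-1/2})$ conclusion of [5] fails for every estimator at some fixed distribution. In (iii), the oracle with bandwidth $n^{-1/5}$ has error $O_p(n^{-2/5})$, with constants free of $\kappa$. The pointwise price of the unknown index is therefore unbounded as $\kappa\downarrow0$, although Corollary 1 gives the oracle's band for every $\kappa>0$.

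We turn to other definitions of the index. A *smooth index rule* is a continuously Fréchet differentiable map $\mathcal T$, from a neighborhood of the function $x_1$ in $C(\Omega)$ to the unit sphere, such that $\mathcal T(x^Ta)=a$ for unit vectors $a$ near $e_1$. Under (2.1), examples are the directions of $E(XY)$ (ordinary least squares) and of $-E\{Y\nabla f(X)\}$ (the density-weighted average derivative).

Let $\|m\|_{C^\alpha}=\|m\|_\infty+\sup_{x\ne x'}|m(x)-m(x')|/|x-x'|^\alpha$. Take any $\rho>0$ small enough that $\mathcal T$ is defined when $\|m-x_1\|_\infty\le\rho$. With $\theta_0=\mathcal T(m)$, put

$$\mathcal D(\alpha)=\{m\in C(\Omega):\|m-x_1\|_{C^\alpha}\le\rho,\ g_{\theta_0}\in\mathcal G\}.$$

**Theorem 4.** *Let $\mathcal T$ be any smooth index rule and let $0\le\alpha<1/2$.*

*(i) There is $c>0$ such that, for all $n$,*

$$\inf_{T_n}\sup_{m\in\mathcal D(\alpha)}P_m\{|T_n-g(0)|\ge c\,n^{-1/(3-\alpha)}\}\ge1/4 .$$

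*(ii) For every sequence $T_n$ and all positive $\gamma_n\to0$, there is one $m\in\mathcal D(\alpha)$ with*

$$\limsup_{n\to\infty}P_m\{|T_n-g(0)|\ge\gamma_n n^{-1/(3-\alpha)}\}\ge1/2 .$$

*(iii) Suppose that (B5) holds and that (B1) holds uniformly over $\mathcal D(\alpha)$. With $h=n^{-1/(6-2\alpha)}$, one has $\|\hat g-g\|_I=O_p(n^{-1/(3-\alpha)})$ uniformly over $\mathcal D(\alpha)$.*

**Remark 2.** For ordinary least squares and $\rho<\lambda$, Chebyshev's inequality gives (B1) uniformly, so $n^{-1/(3-\alpha)}$ is the minimax rate. The threshold $1/2$ is exact: for $1/2\le\alpha\le1$, bound (A.11) below shows that the plug-in estimator attains the oracle rate.

**Remark 3.** The classes $\mathcal L$ and $\mathcal D$ impose smoothness on $g_\theta$ at different directions. Least squares seeks out directions in which the conditional mean varies most. A smooth link at the least squares index therefore also restricts the neighboring directions, which is the content of Proposition 2.

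## 3. Decomposition

Write $E_n$ for the sample mean, $H(s)=K(s)(1,s)^T$ and $s_\theta=(X^T\theta-t)/h$. As in [5], we separate a bias term from a noise term:

$$\hat g_\theta(t)-g(t)=(1,0)S_\theta(t)^{-1}\{B_\theta(t)+V_\theta(t)\},$$

where

$$S_\theta=h^{-1}E_n[H(s_\theta)(1,s_\theta)],\quad B_\theta=h^{-1}E_n[H(s_\theta)\{g(U)-g(t)\}],\quad V_\theta=h^{-1}E_n[H(s_\theta)\varepsilon].$$

We set $\hat g_\theta(t)=0$ if $S_\theta(t)$ is singular. Misspecification enters through the $2\times d$ matrix

$$J(t)=h^{-2}E[H'(s_{\theta_0})\,\varepsilon X^T],$$

which vanishes when $E(\varepsilon\mid X)=0$.

**Proposition 1.** *Assume (B1)–(B5), $h\to0$ and $nh^4\to\infty$. With probability tending to one, the eigenvalues of $S_{\hat\theta}(t)$ and $S_{\theta_0}(t)$ lie between two positive constants for all $t\in I$. Uniformly in $t\in I$,*

$$\hat g(t)-\tilde g(t)=(1,0)S_{\hat\theta}(t)^{-1}J(t)(\hat\theta-\theta_0)+O_p(n^{-1/2}), \tag{3.1}$$

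$$\tilde g(t)-g(t)=(1,0)S_{\theta_0}(t)^{-1}V_{\theta_0}(t)+O_p(h^2). \tag{3.2}$$

In general $J$ can be of order $h^{-1}$. At a least squares index it is much smaller. We write $\|\cdot\|_2$ for the $L^2(P)$ norm.

**Proposition 2.** *Assume (B2)–(B4), and let $\theta_0$ be a least squares index. For all unit $\theta$,*

$$R(\theta)-R(\theta_0)+\|g_\theta(X^T\theta)-g(U)\|_2^2\le C|\theta-\theta_0|^2. \tag{3.3}$$

*Moreover, there is an $\mathbb R^d$-valued function $\Lambda$ with $E|\Lambda(U)|^2\le C$ such that*

$$E\{\varepsilon\varphi'(U)X\}=E\{\varphi(U)\Lambda(U)\}\quad\text{for all }\varphi\in C^1(\mathbb R). \tag{3.4}$$

By (3.4), $J(t)=h^{-1}E[H(s_{\theta_0})\Lambda(U)^T]$. The Cauchy–Schwarz inequality then gives

$$h|J(t)|^2\le C\,E\big[|\Lambda(U)|^2\,1\{|U-t|\le h\}\big]. \tag{3.5}$$

## 4. Implementation

We describe the estimator of Theorem 2. It uses knowledge of $Q$, and we make no claim that existing estimators remain $\sqrt n$-consistent when $m$ is rough.

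Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials for the law of $X_1$. Put $N=\lceil n^{1/4}\rceil$ and

$$\hat A(\theta)=\sum_{j=0}^N\big[E_n\{Y\pi_j(X^T\theta)\}\big]^2 .$$

We maximize $\hat A$ over successively finer nets, a device going back to Le Cam [11]. Let $t_\ell=2^{1-\ell}$, and let $\mathcal N_\ell$ be a maximal $\iota t_\ell$-separated subset of $\Theta$, where $\iota\in(0,1)$ is a small constant fixed in Section A.4. Start at $\theta^{(0)}=e_1$. Let $\theta^{(\ell+1)}$ maximize $\hat A$ over the points of $\mathcal N_\ell$ within distance $2t_\ell$ of $\theta^{(\ell)}$, and put $\hat\theta=\lim_\ell\theta^{(\ell)}$.

Each step compares a bounded number of points. Stopping after $\lceil\log_2n\rceil$ steps changes the result by $O(1/n)$. The band of Corollary 1 is then computed from $(X_i^T\hat\theta,Y_i)$ without any correction.

## 5. An example

Consider (2.1) with a threshold interaction,

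$$Y=X_1+X_2\operatorname{sign}(X_1)+\xi ,$$

and let $\hat\theta$ be the direction of $E_n(XY)$. The interaction is an even function of $X$, so $E(XY)=\lambda e_1$. Hence $\theta_0=e_1$ and $g(u)=u$, and (B1)–(B4) hold. Replacing $\operatorname{sign}(X_1)$ by an independent random sign gives a correctly specified model with the same law of $(U,Y)$. The oracle cannot tell the two models apart.

Assume (B5) and (B6). The function $\varsigma(u)=\int z_1^2f(u,z)\,dz$ is continuous, even and positive at zero. By symmetry, the only nonzero entry of $J(0)$ is

$$J_{12}(0)=h^{-2}\int K'(u/h)\operatorname{sign}(u)\,\varsigma(u)\,du=-h^{-1}\{2K(0)\varsigma(0)+o(1)\}.$$

Since $\sqrt n\,\hat\theta_2$ has a nondegenerate normal limit, Proposition 1 shows that $\sqrt n\,h\,|\hat g(0)-g(0)|$ is bounded away from zero in probability. Also $h\log n\to0$. Therefore every band centered at $\hat g$ with half-width $O_p\{(\log n/(nh))^{1/2}\}$ has coverage tending to zero.

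## Appendix

Constants $c,C$ may change from line to line. We partition $I$ into $O(1/h)$ intervals $I_j$ with lengths between $h/2$ and $h$.

**Lemma 1.** *Assume (B2), $h\to0$ and $nh\ge1$. Let $q\ge2$ and $E(|W|^q\mid U)\le C$, and let $\varphi\in C^1(\mathbb R)$ have compact support. Then $Z(t)=h^{-1}(E_n-E)[W\varphi\{(U-t)/h\}]$ satisfies, for large $n$,*

$$E\sup_{I_j}|Z|^q\le C(nh)^{-q/2}.$$

*In particular, $\|Z\|_I=o_p(h)$ if $nh^4\to\infty$.*

*Proof.* Rosenthal's inequality [17] states that $E|\sum\zeta_i|^q\le C_q\{(\sum E\zeta_i^2)^{q/2}+\sum E|\zeta_i|^q\}$ for independent centered $\zeta_i$. It bounds the $q$th moments of $Z(t)$ and $hZ'(t)$ by $C(nh)^{-q/2}$. Now use $\sup_{I_j}|Z|\le|Z(t)|+\int_{I_j}|Z'|$ for a fixed $t\in I_j$. Summing second moments over $j$ gives $E\|Z\|_I^2\le C/(nh^2)$. ∎

**Lemma 2.** *In model (2.1), let $T,D,D'$ be functions of the sample and let $\Delta>0$. Then*

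$$P_m(|T-D|\ge\Delta)+P_{m'}(|T-D'|\ge\Delta)\ge P_m(|D-D'|\ge2\Delta)-\tfrac12\sqrt n\,\|m-m'\|_2 .$$

*Proof.* The Kullback–Leibler divergence of the samples is $n\|m-m'\|_2^2/2$. By Pinsker's inequality [20], their total variation distance is at most $\sqrt n\|m-m'\|_2/2$. Replace $P_{m'}$ by $P_m$ at this cost and use the triangle inequality. ∎

### A.1. Proof of Proposition 1

Lemma 1, applied to a smooth majorant of $1_{[-2,2]}$, gives

$$\sup_{t\in I}h^{-1}E_n[(1+|\varepsilon|)1\{|U-t|\le2h\}]=O_p(1). \tag{A.1}$$

Let $\hat J$ be $J$ with $E_n$ in place of $E$. Lemma 1 also gives, uniformly on $I$,

$$S_{\theta_0}-ES_{\theta_0}=o_p(h),\qquad V_{\theta_0}=o_p(h),\qquad \hat J-J=o_p(1).$$

By (B2), the eigenvalues of $ES_{\theta_0}$ lie between positive constants.

Put $v=\hat\theta-\theta_0$. With probability tending to one, $|v|\le h$, and then only observations with $|U-t|\le2h$ contribute. Taylor's formula and (A.1) yield, uniformly on $I$,

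$$S_{\hat\theta}-S_{\theta_0}=O_p(|v|/h),\qquad B_{\theta_0}=O_p(h),\qquad B_{\hat\theta}-B_{\theta_0}=O_p(|v|),$$

$$V_{\hat\theta}-V_{\theta_0}=\hat Jv+O_p(|v|^2/h^2)=Jv+o_p(n^{-1/2}).$$

This proves the eigenvalue claim. The difference $\hat g-\tilde g$ is the first coordinate of

$$S_{\hat\theta}^{-1}(B_{\hat\theta}-B_{\theta_0}+V_{\hat\theta}-V_{\theta_0})+(S_{\hat\theta}^{-1}-S_{\theta_0}^{-1})(B_{\theta_0}+V_{\theta_0}),$$

so (3.1) follows. Local linear fitting reproduces linear functions, so (B3) and (A.1) give (3.2). ∎

### A.2. Proof of Proposition 2

Put $v=\theta-\theta_0$ and

$$D=g(X^T\theta)-g(U),\qquad \Delta=g_\theta(X^T\theta)-g(X^T\theta),\qquad \Gamma=E\{\varepsilon g'(U)X\}.$$

Then $|D|\le L|v|$ and $|D-g'(U)X^Tv|\le L|v|^2/2$. Orthogonality gives $E(\varepsilon-D)^2=R(\theta)+\|\Delta\|_2^2$, and $E\varepsilon^2=R(\theta_0)$. Hence

$$R(\theta)-R(\theta_0)+\|\Delta\|_2^2=ED^2-2E(\varepsilon D)\le-2\Gamma^Tv+C|v|^2 .$$

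The left side is nonnegative. Letting $\theta\to\theta_0$ along great circles shows that $\Gamma$ is orthogonal to every tangent direction. Also $\Gamma^T\theta_0=0$, because $E(\varepsilon\mid U)=0$. Thus $\Gamma=0$. Both $R(\theta)-R(\theta_0)$ and $\|\Delta\|_2^2$ are nonnegative, so each is at most $C|v|^2$, and (3.3) follows.

Next, $E(\varepsilon\mid X^T\theta)=\Delta+E(D\mid X^T\theta)$ has $L^2$ norm at most $C|v|$. Since $E\{\varepsilon\varphi(U)\}=0$,

$$\big|E[\varepsilon\{\varphi(X^T\theta)-\varphi(U)\}]\big|\le C|v|\,\|\varphi(X^T\theta)\|_2 .$$

Take $\theta=\theta_0\cos s+e\sin s$ with a unit vector $e\perp\theta_0$, divide by $s$, and let $s\downarrow0$. Dominated convergence gives

$$|E\{\varepsilon\varphi'(U)X^Te\}|\le C\|\varphi(U)\|_2 .$$

For $e=\theta_0$ the left side is zero. The Riesz representation theorem, applied to each coordinate, yields (3.4). ∎

### A.3. Proof of Theorem 1

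Put $\omega_j=h^{1/2}\sup_{I_j}|J|$. These numbers are deterministic, and (3.5) gives $\sum_j\omega_j^2\le C$. By Proposition 1, there is $\zeta_n=O_p(1)$ such that

$$\sqrt{nh}\,\sup_{I_j}|\hat g-\tilde g|\le\zeta_n(\omega_j+h^{1/2})\quad\text{for all }j. \tag{A.2}$$

For a fixed law, (3.5) and integrability of $|\Lambda(U)|^2$ give $\max_j\omega_j\to0$. This proves (i).

For (ii), choose $1/2<\gamma<(2+\eta)/4$. Let $I^*$ be the union of the intervals with $\omega_j>(\log n)^{-\gamma}$. There are at most $C(\log n)^{2\gamma}$ of them. Lemma 1 with $q=2+\eta$, (3.2) and $nh^5\to0$ give

$$\sqrt{nh}\,\sup_{I^*}|\tilde g-g|=O_p\{(\log n)^{2\gamma/(2+\eta)}\}=o_p(\sqrt{\log n}).$$

By (i), the same bound holds for $\hat g$. By (A.2), the two weighted and standardized suprema over $I\setminus I^*$ differ by

$$O_p\{(\log n)^{-\gamma}+h^{1/2}\}=o_p\{(\log n)^{-1/2}\}.$$

Since $\sqrt{\log n}/\tilde M=O_p(1)$, with probability tending to one $\tilde M$ equals its supremum over $I\setminus I^*$. The same then holds for $\hat M$, which proves (ii). ∎

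### A.4. Proof of Theorem 2

Let $\theta\in\Theta$ and $v=\theta-\theta_0$. Let $F_\theta$ be the $L^2$ projection of $Y$ on polynomials of degree at most $N$ in $X^T\theta$, and put $A_N(\theta)=\|F_\theta\|_2^2$. By Jackson's theorem [3], a function in $\mathcal G$ is uniformly within $CN^{-2}\le Cn^{-1/2}$ of a polynomial of degree at most $N$. Together with (3.3), this gives

$$\|g_\theta(X^T\theta)-F_\theta\|_2+\|F_\theta-F_{\theta_0}\|_2\le C(|v|+n^{-1/2}).$$

We have $A_N(\theta)=EY^2-R(\theta)-\|g_\theta(X^T\theta)-F_\theta\|_2^2$, and $\theta^T\theta_0\ge0$ on $\Theta$. Hence (2.2) and (3.3) imply

$$\kappa|v|^2/2-C/n\le A_N(\theta_0)-A_N(\theta)\le C(|v|^2+1/n). \tag{A.3}$$

Let $z_\theta$ have coordinates $(E_n-E)\{Y\pi_j(X^T\theta)\}$, $0\le j\le N$. Then

$$Z(\theta):=\hat A(\theta)-A_N(\theta)=2(E_n-E)(YF_\theta)+|z_\theta|^2 .$$

Along a great circle through $\theta_0$, the function $E\{\pi_j(X^T\theta)\pi_j(U)\}$ is a trigonometric polynomial of degree at most $j$ in the angle. It is bounded by one and equals one at $\theta_0$. By Bernstein's inequality [3], its second derivative is bounded by $j^2$. Therefore $\|\pi_j(X^T\theta)-\pi_j(U)\|_2\le Cj|v|$. As $E(Y^2\mid X)\le C$, it follows that

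$$E|z_\theta|^2\le CN/n,\qquad E|z_\theta-z_{\theta_0}|^2\le CN^3|v|^2/n .$$

The Cauchy–Schwarz inequality and $N^2\le4\sqrt n$ now give

$$E|Z(\theta)-Z(\theta_0)|\le Cn^{-1/2}(|v|+n^{-1/2}). \tag{A.4}$$

For $t_\ell\ge Mn^{-1/2}$ with $M\ge1$, let $\mathcal E_\ell$ be the event that $|Z(\theta)-Z(\theta_0)|<\kappa t_\ell^2/32$ at all points of $\mathcal N_\ell$ within $3t_\ell$ of $\theta_0$. The number of these points is bounded in terms of $\iota$ and $d$. By (A.4), $P(\mathcal E_\ell^c)\le C/(\sqrt n\,t_\ell)$, and these probabilities sum to at most $C/M$.

Suppose that $|\theta^{(\ell)}-\theta_0|\le t_\ell$. All candidates at this step lie within $3t_\ell$ of $\theta_0$, and one lies within $\iota t_\ell$. Choose $\iota$ small and $M$ large. By (A.3), the value of $A_N$ at that candidate then exceeds its value at every candidate with $|v|>t_\ell/2$ by at least $\kappa t_\ell^2/16$. On $\mathcal E_\ell$ we therefore have $|\theta^{(\ell+1)}-\theta_0|\le t_{\ell+1}$.

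The induction starts at $\ell=0$ and continues to the first $\ell$ with $t_\ell<Mn^{-1/2}$. The remaining steps have total length at most $4t_\ell$. Thus $P(|\hat\theta-\theta_0|>5Mn^{-1/2})\le C/M$ for large $M$. Enlarging $C$ covers all $M>0$. ∎

### A.5. The perturbations

Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$, and let $p$ be the density of $X_1$ under $Q$. Fix an odd $\psi\in C_c^\infty(-1,1)$ with $\psi(s)=s$ for $|s|\le1/2$. Fix a nonzero smooth radial function $\chi_0\ge0$ supported in $\{|z|\le1/4\}$. Put $\chi(z)=z_1\chi_0(z)$ and $\mu=\int z_1^2\chi_0(z)\,dz$. For $0<b\le1/4$, define

$$r_b(x)=\psi(x_1/b)\chi(z),\qquad \Psi(s,y)=\int\psi(s-z^Ty)\chi(z)\,dz .$$

The function $r_b$ is even and supported in $\{|x|\le1/2\}$, and $E\{r_b(X)\mid X_1\}=0$. We parametrize directions by $\theta(\tau)=(1,\tau)/\nu$, where $\tau\in\mathbb R^{d-1}$ and $\nu=(1+|\tau|^2)^{1/2}$.

**Lemma 3.** *The function $G_{b,\tau}(u)=E\{r_b(X)\mid X^T\theta(\tau)=u\}$ vanishes for $|u|>1/2$, and otherwise*

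$$G_{b,\tau}(u)=f_0\,\nu\,\Psi(\nu u/b,\tau/b)/p(u).$$

*If $|\tau|\le b$, then, with $c_0=f_0\mu/p(0)$,*

$$\|G_{b,\tau}^{(j)}\|_\infty\le C|\tau|b^{-1-j}\quad(j=0,1,2),\qquad G_{b,\tau}(0)=-c_0\nu\tau_1/b .$$

*Proof.* Substitute $x_1=\nu u-z^T\tau$ to obtain the formula. Since $\int\chi=0$, we have $|\partial_s^j\Psi(s,y)|\le C|y|$. The function $1/p$ is smooth on $[-1/2,1/2]$. Finally, $\Psi(0,y)=-\mu y_1$ for $|y|\le1$. ∎

Suppose that $m(x)=x^Ta+r(x)$ with $r$ even. Then $E\{r(X)\mid X^T\theta=u\}$ is even in $u$, while $E(X^Ta\mid X^T\theta=u)=(a^T\theta)u$. Consequently,

$$A(\theta):=EY^2-R(\theta)=\lambda(a^T\theta)^2+\|E\{r(X)\mid X^T\theta\}\|_2^2 . \tag{A.5}$$

Let $O_s$ be the rotation through angle $s$ in the $(x_1,x_2)$-plane, and put $\vartheta_s=O_se_1$. To obtain bounds at a fixed distribution, we superpose perturbations at separated scales and apply Fatou's lemma, in the manner of [1].

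### A.6. Proof of Theorem 3

*Parts (i) and (ii).* Consider

$$m=x_1+r,\qquad r=\sum_{k\ge1}\beta_kb_k^{1/2}r_{b_k},\qquad \beta_k\ge0,\quad\sum_k\beta_k\le\beta_0,$$

where $\beta_0$ is a small constant. We have $\|\nabla(b^{1/2}r_b)\|_2\le C$. Hence $\|r\circ O-r\|_2\le C\beta_0|s|$ for any planar rotation $O$ through angle $s$.

Given $\theta$ with $\theta_1\ge0$, take the planar rotation with $Oe_1=\theta$ and angle at most $\pi/2$. Then

$$\|E\{r(X)\mid X^T\theta\}\|_2=\|E\{r(OX)-r(X)\mid X_1\}\|_2\le C\beta_0(1-\theta_1^2)^{1/2}.$$

By (A.5), for small $\beta_0$ the function $m$ lies in $\mathcal L(\lambda/8)$, with index $e_1$ and link $g(u)=u$. So does $m_s=m\circ O_{-s}$ for $|s|\le1/2$, with index $\vartheta_s$. Moreover, $\|m_s-m_{s'}\|_2\le|s-s'|$.

Under $P_m$, symmetry shows that the only nonzero entry of $J(0)$ is

$$J_{12}(0)=f_0\mu\sum_k\beta_k\,j(b_k),\qquad j(b)=h^{-2}b^{1/2}\int K'(u/h)\psi(u/b)\,du .$$

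Always $|j(b)|\le Cb^{3/2}h^{-2}$. For $b\ge2h$, integration by parts gives $j(b)=-b^{-1/2}$. Apply Proposition 1 with the deterministic choice $\hat\theta=\vartheta_\delta$, where $0<\delta\le n^{-1/2}$. With probability tending to one,

$$|\hat g_{\vartheta_\delta}(0)-\hat g_{e_1}(0)|\ge c\,\delta\,|J_{12}(0)|-O_p(n^{-1/2}). \tag{A.6}$$

The two estimators on the left are the oracles for $m_\delta$ and $m_0$.

For (i), use a single term, with $\beta_1=\beta_0$ and $b_1=2h$, and take $\delta=n^{-1/2}$. The right side of (A.6) exceeds $c(nh)^{-1/2}$ with probability tending to one. Lemma 2 proves (i).

For (ii), take $\beta_k=2^{-k}\beta_0$, $b_k=2h_{n_k}$ and $\delta_k=\beta_kn_k^{-1/2}$. Let $n_k$ increase so fast that

$$b_1\le1/4,\qquad b_{k+1}\le b_k/k,\qquad \gamma_{n_k}+h_{n_k}^{1/2}\le\beta_k^3 .$$

At $n=n_k$, the first $k$ terms of $J_{12}(0)$ are negative, and the others sum to $o(\beta_kh^{-1/2})$. Thus $|J_{12}(0)|\ge c\beta_kh^{-1/2}$ for large $k$. With $\delta=\delta_k$, the left side of (A.6) therefore exceeds $2\gamma_n(nh)^{-1/2}$ with probability tending to one. By rotation invariance, this probability is unchanged for the pair $\vartheta_s,\vartheta_{s+\delta_k}$ under $P_{m_s}$.

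Let $q_k(s)$ be the probability in (ii) for $m_s$ at $n=n_k$. Lemma 2 gives $q_k(s)+q_k(s+\delta_k)\ge1-o(1)$, uniformly for $s\in[0,1/4]$. The average of $q_k$ over this interval is therefore at least $1/2-o(1)$. By the reverse Fatou lemma, $\limsup_kq_k(s)\ge1/2$ for some $s$.

*Part (iii).* We tune the perturbation so that it cancels most of the curvature of $R$. A small change in $m$ then moves the least squares index a long way.

Put $F_b(\theta)=b\,\|E\{r_b(X)\mid X^T\theta\}\|_2^2$. By Lemma 3, with $\tau=by$,

$$b^{-2}F_b\{\theta(by)\}=f_0^2\,\nu\int\frac{\Psi(s,y)^2}{p(bs/\nu)}\,ds\ \longrightarrow\ F_*(y):=\frac{f_0^2}{p(0)}\int\Psi(s,y)^2\,ds \tag{A.7}$$

as $b\to0$, in $C^2$ on compact sets of $y$. Both sides vanish, with their gradients, at $y=0$.

Let $c_*=f_0^2\mu^2p(0)^{-1}\int\psi'^2$. Since $\Psi(s,y)=-\mu y_1\psi'(s)+O(|y|^2)$, the Hessian of $F_*$ at zero is $\operatorname{diag}(2c_*,0,\dots,0)$. The Minkowski and Cauchy–Schwarz inequalities give

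$$\|\Psi(\cdot,y)\|_{L^2(\mathbb R)}\le\|\psi'\|_{L^2(\mathbb R)}\int|z^Ty|\,|z_1|\,\chi_0(z)\,dz\le\|\psi'\|_{L^2(\mathbb R)}\,\mu|y| .$$

Thus $F_*(y)\le c_*|y|^2$. Write $\sigma=(1-\theta_1^2)^{1/2}$, and take $\theta_1\ge0$ without loss of generality. For a large constant $M$, use (A.7) when $|\tau|\le Mb$, and use $F_b\le b\|r_b\|_2^2\le Cb^2$ elsewhere. This gives

$$F_b(\theta)\le\{c_*+o(1)\}\sigma^2\quad\text{uniformly in }\theta. \tag{A.8}$$

Set $\beta^2=(\lambda-4\kappa)/c_*$, which lies between $\lambda/(2c_*)$ and $\lambda/c_*$. Set $b=C_1(\kappa^2n)^{-1/5}$ and

$$m^\phi=x_1+\phi x_2+\beta b^{1/2}r_b,\qquad \phi\in\{0,n^{-1/2}\}.$$

Then $|m^\phi|\le2$ for large $n$, and $A(\theta)=\lambda(\theta_1+\phi\theta_2)^2+\beta^2F_b(\theta)$ by (A.5). From (A.8),

$$A(e_1)-A(\theta)\ge\{4\kappa-o(1)\}\sigma^2-3\lambda\phi\sigma . \tag{A.9}$$

Hence any maximizer $\theta^*=\theta(\tau^*)$ of $A$ has $|\tau^*|=O(\phi)=o(b)$.

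In the coordinates $\tau$, the gradient of $A$ at zero is $(2\lambda\phi,0,\dots,0)$. By (A.7), its Hessian at $\tau=o(b)$ is $-2\operatorname{diag}(4\kappa,\lambda,\dots,\lambda)+o(1)$. Therefore

$$\tau^*=\frac{\lambda\phi}{4\kappa}\{(1,0,\dots,0)+o(1)\}. \tag{A.10}$$

We verify (2.2). By (A.7) again, there is $c_1=c_1(\kappa)>0$ such that, for large $n$, all eigenvalues of the Hessian are at most $-4\kappa$ on $\{|\tau|\le c_1b\}$. On that set,

$$A(\theta^*)-A(\theta)\ge2\kappa|\tau-\tau^*|^2\ge2\kappa|\theta-\theta^*|^2\ge2\kappa\{1-(\theta^T\theta^*)^2\}.$$

Outside it, $\sigma\ge c_1b/2$ and $\phi=o(\sigma)$. There (A.9) gives $A(\theta^*)-A(\theta)\ge3\kappa\sigma^2$, while $1-(\theta^T\theta^*)^2\le2\sigma^2$. Thus (2.2) holds with $\theta_0=\theta^*$.

The link is

$$g(u)=(\theta_1^*+\phi\theta_2^*)u+\beta b^{1/2}G_{b,\tau^*}(u).$$

By Lemma 3 and (A.10), the second term and its first two derivatives are bounded by $C|\tau^*|b^{-5/2}\le CC_1^{-5/2}$ for large $n$. Choose $C_1$, independently of $\kappa$, so that this is at most $1/2$. Then $m^\phi\in\mathcal L(\kappa)$ for large $n$.

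For $\phi=0$ we have $g(0)=0$. For $\phi=n^{-1/2}$,

$$|g(0)|=\beta c_0\nu\tau_1^*b^{-1/2}\ge c(\kappa^2n)^{-2/5},$$

with $c$ free of $\kappa$. The two regression functions are at $L^2$ distance $(\lambda/n)^{1/2}$, so Lemma 2 completes the proof. ∎

### A.7. Proof of Theorem 4

Consider the map $(a,r)\mapsto(\mathcal T(x^Ta+r),r)$, for unit $a$ and $r\in C(\Omega)$. Its derivative at $(e_1,0)$ is invertible, because $\mathcal T(x^Ta)=a$. The inverse function theorem provides a Lipschitz map $a(\theta,r)$ near $(e_1,0)$ such that

$$a(e_1,0)=e_1,\qquad \mathcal T\{x^Ta(\theta,r)+r\}=\theta .$$

Starting from a small constant $\beta_1>0$ and integers $n_1<n_2<\cdots$, define

$$\delta_k=\beta_kn_k^{-1/2},\qquad b_k=\delta_k^{1/(3-\alpha)},\qquad \beta_{k+1}=\delta_k/2 .$$

For $\omega\in\{0,1\}^{\mathbb N}$, put $s_k=\sum_{l<k}\omega_l\delta_l$ and $s=\sum_l\omega_l\delta_l$, and let

$$r^\omega=\sum_k\beta_kb_k^\alpha\,r_{b_k}\circ O_{-s_k},\qquad m^\omega=x^Ta(\vartheta_s,r^\omega)+r^\omega .$$

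Since $\|b^\alpha r_b\|_{C^\alpha}\le C$, we have $\|m^\omega-x_1\|_{C^\alpha}\le C\beta_1$. By construction, $\mathcal T(m^\omega)=\vartheta_s$.

Note that $0\le s-s_k\le2\delta_k$. For small $\beta_1$, the vector $\tau^{(k)}=(\tan(s-s_k),0,\dots,0)$ therefore satisfies $|\tau^{(k)}|\le b_k\le1/4$. The link of $m^\omega$ is

$$g^\omega(u)=\{a(\vartheta_s,r^\omega)^T\vartheta_s\}\,u+\sum_k\beta_kb_k^\alpha\,G_{b_k,\tau^{(k)}}(u).$$

By Lemma 3, the $k$th summand and its first two derivatives are bounded by $C\beta_k\delta_kb_k^{\alpha-3}=C\beta_k$. So $m^\omega\in\mathcal D(\alpha)$ for small $\beta_1$, whatever the $n_k$. Lemma 3 also gives

$$g^\omega(0)=-c_0\sum_l\beta_lb_l^{\alpha-1}\,\frac{\sin(s-s_l)}{\cos^2(s-s_l)} .$$

Change $\omega_k$ from $0$ to $1$. This increases $s-s_l$ by $\delta_k$ for $l\le k$, and leaves it unchanged for $l>k$. The derivative of $\sin/\cos^2$ is at least one on $[0,\pi/2)$. Hence $g^\omega(0)$ decreases by at least

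$$c_0\beta_kb_k^{\alpha-1}\delta_k=c_0\beta_kb_k^2\ge c_0\beta_k^2\,n_k^{-1/(3-\alpha)}=:2\Delta_k .$$

Only the terms with $l>k$ in $r^\omega$ change, and $\sum_{l>k}\beta_l\le\delta_k$. Since $a$ is Lipschitz, $m^\omega$ changes by at most $C\delta_k$ in supremum norm. Let $\omega$ have independent fair coordinates. Lemma 2 gives

$$E_\omega\,P_{m^\omega}\{|T_{n_k}-g^\omega(0)|\ge\Delta_k\}\ge(1-C\beta_k)/2 .$$

Taking $k=1$ and $n_1=n$ proves (i). For (ii), note that $\beta_k$ depends only on $n_1,\dots,n_{k-1}$. We may therefore choose $n_k$ successively with $2\gamma_{n_k}\le c_0\beta_k^2$. The reverse Fatou lemma then yields one $\omega$ for which (ii) holds.

For (iii), let $m\in\mathcal D(\alpha)$, for now with any $\alpha\in[0,1]$. The function $\{m(x)-g(x^T\theta_0)\}f(x)x$, extended by zero, has bounded $C^\alpha$ norm on $\mathbb R^d$. So does its hyperplane integral $\Xi(u)=p(u)E(\varepsilon X\mid U=u)$. Since $\int H'=0$,

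$$J(t)=h^{-2}\int H'\{(u-t)/h\}\{\Xi(u)-\Xi(t)\}^T\,du=O(h^{\alpha-1}).$$

If $h\to0$ and $nh^4\to\infty$, Proposition 1 therefore gives

$$\|\hat g-\tilde g\|_I=O_p(n^{-1/2}h^{\alpha-1}). \tag{A.11}$$

For $\alpha<1/2$ and $h=n^{-1/(6-2\alpha)}$, this is $O_p(h^2)$, and $nh^5$ grows as a power of $n$. All conditional moments of $\varepsilon$ are bounded, so Lemma 1 with large $q$ gives

$$\|V_{\theta_0}\|_I=O_p\{h^{-1/q}(nh)^{-1/2}\}=o_p(h^2).$$

By (3.2), $\|\hat g-g\|_I=O_p(h^2)=O_p(n^{-1/(3-\alpha)})$. ∎
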